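\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}

\title{Calibrated Latent Spaces:\\ Optimal Approximation of Pairwise Distance Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a Euclidean latent distribution can reproduce the logarithmic pairwise distances of data from an arbitrary metric space. For distances in $[\lambda,\Lambda]$ and $L=\log(\Lambda/\lambda)$, the main theorem behind BourGAN bounds the Wasserstein error by $O(\log\log L)$. We show that with $n$ data items and $m$ distinct latent points in $\R^k$, the minimax error is $\Theta(1/k+L/m+L/\sqrt n)$. With the parameters of BourGAN this is $O(1/\log L)$, and the dependence on $k$ is quadratically better than that of random projection. When the logarithmic distance has density at most $K$, we also reach any fixed error $\eps$ by an embedding of $m$ subsamples with dimension $O(\log m)$ and distortion $\tilde O_\eps(K^2)\cdot\log m$. The factor $K^2$ is necessary.
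\end{abstract}

\section{Introduction}

A generative network maps a latent distribution to a data distribution. Xiao, Zhong and Zheng~\cite{xzz} proposed to give the latent distribution the geometry of the data, and measured the agreement through the \emph{logarithmic pairwise distance distribution} (LPDD). Let $\cP$ be the LPDD of the data, restricted to distances in $[\lambda,\Lambda]$, and put $L=\log(\Lambda/\lambda)$. Their main theorem~\cite[Thm.~5 and Appx.~G.4]{xzz} uses $L^{O(1)}$ data items to find, with probability $0.99$, a distribution on $O(L^4\log L)$ points in dimension $O(\log L)$ whose LPDD $\hP$ satisfies
\begin{equation}\label{eq:old}
W(\cP,\hP)=O(\log\log L)=O(\log\log\log(\Lambda/\lambda)).
\end{equation}
Here $W$ is the Wasserstein-1 distance. The points are a Bourgain embedding~\cite{bourgain} of a subsample.

Known embeddings reduce~\eqref{eq:old} to a constant, but a constant error on the logarithmic scale still allows every distance to be wrong by a constant factor. We therefore ask two questions. i) How fast can the error tend to zero as the dimension, the number of latent points and the dataset grow? ii) Can it be made arbitrarily small by a map that is still a low-distortion embedding?

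\paragraph{Technical contributions.}
We answer the first question up to absolute constants. From $n$ data items we construct $m$ distinct points in $\R^k$ with
\[
\E\,W(\cP,\hP)\le \frac{44}{k}+\frac{2L}{m}+\frac{3L}{\sqrt n},
\]
and we prove that each term is necessary (Thms.~\ref{thm:main} and~\ref{thm:lower}). With the resources used for~\eqref{eq:old}, the error is $O(1/\log\log(\Lambda/\lambda))$. The analysis extends to a Gaussian mixture of positive variance, which is the kind of distribution that BourGAN samples from.

The answer to the second question depends on the data. If the logarithmic distance has bounded density, then every fixed error $\eps>0$ is compatible with dimension $O(\log m)$ and distortion $O(\log m)$, with constants independent of $L$ (Thm.~\ref{thm:embed} and Cor.~\ref{cor:embed}). For density bound $K$, the distortion grows like $K^2$ up to logarithmic factors. This growth is necessary (Thm.~\ref{thm:star}), so without an assumption on the data the answer is negative.

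\section{Related Work}

\paragraph{Metric embeddings.}
Bourgain's theorem embeds any $m$-point metric into Euclidean space with distortion $O(\log m)$, which is optimal for expanders~\cite{llr}. Abraham, Bartal and Neiman~\cite{abn} achieve this distortion in dimension $O(\log m)$ together with constant average distortion. By Jensen's inequality, using their map in~\cite{xzz} gives $W(\cP,\hP)=O(1)$. For Euclidean input, a Gaussian projection to $\R^k$ has average distortion $1+O(1/\sqrt k)$ for large $k$~\cite{bfn}. Bartal, Fandina and Larsen~\cite{bfl} proved that no map does better in general, improving a lower bound of $1+\Omega(1/k)$ from~\cite{bfn}.

\paragraph{Prescribing a distance distribution.}
Aldous, Blanc and Curien~\cite{abc} asked which laws arise as the distance between two random points of a metric space; see also~\cite{gross,tt}. They realize every finitely supported law with an atom at zero by an ultrametric. Finite ultrametrics are Euclidean, so their construction followed by a Gaussian projection approximates any LPDD of bounded support within $O(1/\sqrt k)$. This consequence is the best bound we know how to obtain from earlier work. Defining a distance as the maximum of two heights, as we do below, is a device that appears in~\cite{gross}.

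\paragraph{Differences from prior methods.}
Random projection perturbs all distances slightly. We keep all but an $O(1/k)$ fraction of the prescribed distances exact, and let the others err by a constant factor on average. The resulting rate resembles that of Kahane's approximate helices~\cite{kahane}, which we do not use. Our embedding theorem uses the map of~\cite{abn}, the random partitions of~\cite{ckr,frt,mn}, and the familiar cutoff by distance to the boundary of a cell~\cite{rao}. Its new step is to recalibrate distances to the quantiles of the LPDD with an error that does not depend on the number of scales. The $1/k$ term of our lower bound adapts the rank argument of~\cite{alon,bfn} to logarithmic error.

\section{Calibrated Latent Spaces}\label{sec:method}

\paragraph{Rationale and overview.}
Give $m$ points heights $h_1\le\dots\le h_m$, and let the distance between $i\ne j$ be $\max(h_i,h_j)$. We call this metric a \emph{chain}. The quantiles of its distance distribution are its heights, so a chain can be fitted to any target (Sec.~\ref{sec:heights}). A chain also embeds into $\R^k$ with average logarithmic error $O(1/k)$ (Sec.~\ref{sec:points}). Both of our upper bounds rest on these two facts.

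\subsection{Distances and Their Distributions}

Logarithms are to base $2$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. For laws on $\R$ with distribution functions $F$ and $G$,
\[
W=\int_\R|F(t)-G(t)|\,dt=\inf\E|U-V|=\sup_{\phi}\E[\phi(U)-\phi(V)].
\]
The infimum is over couplings $(U,V)$ of the two laws, and the supremum is over $1$-Lipschitz functions. We write $F^{-1}(s)=\inf\{t:F(t)\ge s\}$.

Let $\X$ be a Borel distribution on a separable metric space $(\mathbb M,d)$, and let $x,x'\sim\X$ be independent. Fix $0<2\lambda\le\Lambda$ and put
\[
L=\log(\Lambda/\lambda),\qquad \gamma=\Pr\bigl(d(x,x')\in[\lambda,\Lambda]\bigr).
\]
As in~\cite{xzz}, $\cP$ is the law of $\log d(x,x')$ conditioned on $d(x,x')\in[\lambda,\Lambda]$. The LPDD of a finite set is the law of the logarithmic distance of a uniformly random pair of distinct points; $\avg$ denotes the mean over such pairs. The LPDD of an atomless distribution is defined using two independent samples. The \emph{distortion} of an injective map $f$ is the largest value of $\|f(x)-f(y)\|/d(x,y)$ divided by the smallest.

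\emph{Remark.} We require the latent points to be distinct and equally weighted. Otherwise one could match any LPDD on the line by putting almost all the mass at the origin, since coincident pairs are discarded.

\subsection{Preprocessing: Choice of Heights}\label{sec:heights}

Given i.i.d.\ data items $x_1,\dots,x_n$, compute $d(x_{2i-1},x_{2i})$ for $i\le n/2$. Keep the values in $[\lambda,\Lambda]$, and let $\Q$ be the empirical law of their logarithms. If no value is kept, let $\Q$ be the point mass at $\log\lambda$. Define
\begin{equation}\label{eq:heights}
\log h_j=F_\Q^{-1}\Bigl(\tbinom j2\big/\tbinom m2\Bigr)\quad(2\le j\le m),\qquad h_1=h_2.
\end{equation}

\subsection{Construction of Points in Latent Space}\label{sec:points}

\begin{lemma}[Chain embedding]\label{lem:chain}
Let $0<h_1\le\dots\le h_N$, and let $w_1,\dots,w_N>0$ sum to $1$. For every $k\ge1$ there are random, almost surely distinct points $z_1,\dots,z_N\in\R^k$ with $\|z_i\|\le h_i$ and
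\[
\E\sum_{i\ne j}w_iw_j\left|\log\frac{\|z_i-z_j\|}{\max(h_i,h_j)}\right|\le\frac{22}{k}.
\]
\end{lemma}

The proof, with explicit coordinates, is in Appx.~\ref{app:chain}. It cuts the chain into consecutive blocks and spends three dimensions on each. All distances between different blocks are exact.

Our latent points are those of Lemma~\ref{lem:chain} for the heights~\eqref{eq:heights} and the weights $w_i=1/m$. The associated Gaussian mixture is $\frac1m\sum_i\mathcal N(z_i,\sigma^2I_k)$ with $\sigma=\lambda/(k\sqrt{2k})$.

\section{Theoretical Analysis}\label{sec:theory}

This section states the results. Their proofs are in Appx.~\ref{app:proofs}. We treat $\lambda$ and $\Lambda$ as given. They can be chosen from a separate batch of $n$ items by~\cite[Thm.~3]{xzz}, which gives $\gamma\ge\Pr(x\ne x')-O(1/n)$ with probability $0.999$. Under the assumption $\Pr(x\ne x')\ge1/2$ of that paper, this yields $\gamma\ge1/4$ once $n$ exceeds a constant.

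\paragraph{Accuracy of the latent distribution.}

\begin{theorem}\label{thm:main}
Suppose $\gamma\ge1/4$. For all $k\ge1$ and $m,n\ge2$, the LPDD $\hP$ of the points constructed in Sec.~\ref{sec:method} satisfies
\[
\E\,W(\cP,\hP)\le\frac{44}{k}+\frac{2L}{m}+\frac{3L}{\sqrt n}.
\]
The LPDD $\hP_\sigma$ of the Gaussian mixture satisfies $\E\,W(\cP,\hP_\sigma)=O\bigl(\frac1k+\frac{L+\log k}{m}+\frac L{\sqrt n}\bigr)$.
\end{theorem}

By Markov's inequality, bounds of the same order hold with probability $0.99$. Table~\ref{tab} compares some choices of parameters with~\eqref{eq:old}.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & error & dimension & latent points & data items\\
\midrule
BourGAN~\cite{xzz} & $\log\log L$ & $\log L$ & $L^4\log L$ & $L^{O(1)}$\\
BourGAN with the map of~\cite{abn} & $1$ & $\log L$ & $L^4\log L$ & $L^{O(1)}$\\
\midrule
Thm.~\ref{thm:main} & $1/\log L$ & $\log L$ & $L\log L$ & $L^2\log^2L$\\
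Thm.~\ref{thm:main} & $\eps$ & $1/\eps$ & $L/\eps$ & $L^2/\eps^2$\\
\bottomrule
\end{tabular}
\caption{Guarantees, up to constant factors.}\label{tab}
\end{table}

\paragraph{Optimality.}

\begin{theorem}\label{thm:lower}
Let $L\ge2$, $k\ge1$ and $m,n\ge2$. For every randomized algorithm that reads $n$ i.i.d.\ data items and outputs $m$ distinct points of $\R^k$, there is a data distribution with $\gamma\ge1/2$ for which
\[
\E\,W(\cP,\hP)=\Omega\Bigl(\frac1k+\frac Lm+\frac L{\sqrt n}\Bigr).
\]
Moreover, if $\cP$ is a point mass, then the LPDD of every atomless distribution on $\R^k$ is at distance $\Omega(1/k)$ from $\cP$.
\end{theorem}

Thus, for small $\eps$, every entry in the last row of Table~\ref{tab} is optimal. No nondegenerate Gaussian mixture improves the dependence on the dimension.

\paragraph{Retaining a low-distortion embedding.}
Like the formal statement of~\eqref{eq:old}, Thm.~\ref{thm:main} concerns the latent distribution alone. The construction in~\cite{xzz} also matches subsamples to latent points with distortion $O(\log m)$, and we now recover this feature.

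Let $(Y,d)$ be a metric space with $m\ge2$ points, uniform measure $\nu$ and closed balls $B(x,r)$. Call it \emph{$(\theta,\delta)$-diffuse} if, for all $x\ne y$, at least one of the balls $B(x,\delta d(x,y))$ and $B(y,\delta d(x,y))$ has mass less than $\theta$. This excludes two modes that are both heavy and very narrow compared with their separation. Below, $\cP'$ is the LPDD of $Y$ and $\hP$ is the LPDD of $f(Y)$.

\begin{theorem}[Calibrated Bourgain embedding]\label{thm:embed}
Let $0<\delta\le\theta\le1/16$, and let $Y$ be $(\theta,\delta)$-diffuse. For every $k\ge1$ there is a map $f:Y\to\R^{k+O(\log m)}$ of distortion $O((\theta\delta)^{-2}\log m)$ such that
\[
W(\cP',\hP)=O\bigl(1/k+\sqrt\theta\,\log(1/\delta)\bigr).
\]
\end{theorem}

The range of the distances plays no role here. Large constant-degree expanders are diffuse for fixed $\theta$ and small constant $\delta$, so the factor $\log m$ is needed~\cite{llr}.

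\begin{corollary}\label{cor:embed}
Suppose $x\ne x'$ almost surely and $\log d(x,x')$ has density at most $K$, where $K\ge2$. Let $0<\eps\le1/2$, and let $Y$ consist of
\[
m\ge C\bigl(L^2/\eps^2+(\eps^{-1}\log K)^{12}\bigr)
\]
i.i.d.\ samples, for a large absolute constant $C$. Suppose $1-\gamma\le1/(200m^2)$. With probability at least $0.99$, there is a map $f:Y\to\R^{O(\log m+1/\eps)}$ of distortion $O(K^2(\eps^{-1}\log K)^{18}\log m)$ such that $W(\cP,\hP)\le\eps$.
\end{corollary}

The condition on $\gamma$ keeps all distances in $Y$ inside $[\lambda,\Lambda]$, as the proof in~\cite{xzz} also requires. It is met by choosing the range from $O(m^2)$ data items.

\paragraph{The price of calibration.}

\begin{theorem}\label{thm:star}
There is an absolute constant $m_0$ with the following property. For every $K\ge1000$, some distribution $\X$ has logarithmic distance of density at most $K$ and satisfies this: if $Y$ consists of $m\ge m_0$ i.i.d.\ samples, then with probability at least $0.99$, every injective $f:Y\to\ell_2$ with $W(\cP',\hP)\le10^{-4}$ has distortion at least $K^2/5000$.
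\end{theorem}

So the exponent of $K$ in Cor.~\ref{cor:embed} is optimal. Taking $K=m$ shows that on general data, embeddings of distortion $o(m^2)$ cannot bring $W(\cP',\hP)$ below a constant in any dimension. This is why Thm.~\ref{thm:main} makes no claim about distortion.

\section{Conclusion}

The optimal error for reproducing an LPDD with $m$ distinct points in $\R^k$ from $n$ data items is $\Theta(1/k+L/m+L/\sqrt n)$. Under a density bound, arbitrarily small error can also be combined with logarithmic distortion. We have not optimized the dependence on $\eps$ in Cor.~\ref{cor:embed}, and we do not know whether the distortion must depend on $\eps$ at all. Our results concern the latent distribution; we have not studied their effect on training.

\appendix

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}

Suppose first that $k\le5$. Use one coordinate, and set $z_i=h_iU_i$ with the $U_i$ independent and uniform on $[-1,1]$. For $i<j$, the ratio $|z_i-z_j|/h_j$ is at most $2$. Conditioning on $U_i$ shows that it is at most $t$ with probability at most $t$. Its absolute logarithm therefore has mean at most $1+\log e<22/k$.

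\paragraph{Blocks.}
Now let $k\ge6$ and $q=\lfloor k/6\rfloor$. Lay consecutive intervals of lengths $w_1,\dots,w_N$ along $(0,1]$, and cut $(0,1]$ into $q$ equal parts. The indices whose intervals lie inside the same part form a block. Each of the at most $q-1$ other indices is a block by itself. This gives at most $2q-1$ blocks $I_1,I_2,\dots$ of consecutive indices, listed in order. A block with two or more indices has weight at most $1/q$. Hence the ordered pairs $i\ne j$ in a common block have total weight $\sum w_iw_j\le1/q$.

\paragraph{Coordinates.}
Give block $s$ a unit vector $e_s$ and a plane $E_s$, all mutually orthogonal. This takes at most $6q\le k$ dimensions. Put $H_0=0$, $u_0=0$ and
\[
H_s=\max_{i\in I_s}h_i,\qquad \alpha_s=\sqrt{(H_s^2-H_{s-1}^2)/2},\qquad u_s=u_{s-1}+\alpha_se_s.
\]
For $i\in I_s$, let $\omega_i$ be an independent uniform unit vector in $E_s$, and set
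\[
p_i=\frac{h_i^2-H_{s-1}^2}{2\alpha_s},\qquad r_i=\sqrt{h_i^2-H_{s-1}^2/2-p_i^2},\qquad z_i=u_{s-1}+p_ie_s+r_i\omega_i,
\]
with $p_i=0$ if $\alpha_s=0$. Since $H_{s-1}\le h_i\le H_s$, we have $p_i^2\le(h_i^2-H_{s-1}^2)/2$. So $r_i$ is well defined and $r_i\ge h_i/\sqrt2$. Expanding the squares gives
\[
\|z_i-u_{s-1}\|^2=h_i^2-H_{s-1}^2/2,\qquad \|z_i-u_s\|^2=H_s^2/2,\qquad \|z_i\|=h_i.
\]

\paragraph{Distances.}
Let $i\in I_s$ and $j\in I_t$ with $s<t$. The vectors $z_j-u_{t-1}$, $u_{t-1}-u_s$ and $u_s-z_i$ are orthogonal, so
\[
\|z_j-z_i\|^2=\Bigl(h_j^2-\frac{H_{t-1}^2}2\Bigr)+\frac{H_{t-1}^2-H_s^2}2+\frac{H_s^2}2=h_j^2.
\]
These pairs contribute no error. For $i<j$ in the same block, let $\varphi$ be the angle between $\omega_i$ and $\omega_j$. Then
\[
h_j|\sin\varphi|/\sqrt2\le\|r_j\omega_j-r_i\omega_i\|\le\|z_j-z_i\|\le2h_j.
\]
Since $\E\log(1/|\sin\varphi|)=1$, such a pair has expected error at most $2$. The total is at most $2/q\le22/k$. \qed

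\section{Proofs of the Results in Section~\ref{sec:theory}}\label{app:proofs}

\subsection{Notation and Preliminaries}

A \emph{pair} is an ordered pair of distinct points. For a partition $\Pi$, we write $\Pi(x)$ for the cell containing $x$. We use three published results.

\begin{theorem}[Abraham, Bartal and Neiman~\cite{abn}]\label{thm:abn}
Every $m$-point metric space has a map $g$ into $\R^{O(\log m)}$ such that $\kappa(x,y)=\|g(x)-g(y)\|/d(x,y)$ satisfies $1\le\kappa\le O(\log m)$ and $\avg\kappa=O(1)$.
\end{theorem}

\begin{lemma}[Mendel and Naor {\cite[Lemma 3.1]{mn}}]\label{lem:mn}
For every finite metric space and $\Delta>0$, there is a random partition $\Pi$ into sets of diameter at most $\Delta$ such that, for every $x$ and $0<t\le\Delta/8$,
\[
\Pr\bigl(B(x,t)\subseteq\Pi(x)\bigr)\ge\left(\frac{|B(x,\Delta/8)|}{|B(x,\Delta)|}\right)^{16t/\Delta}.
\]
\end{lemma}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz inequality~\cite{massart}]\label{lem:dkw}
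The empirical distribution function $F_N$ of $N$ i.i.d.\ samples from $F$ satisfies $\Pr(\|F_N-F\|_\infty>t)\le2e^{-2Nt^2}$ for all $t>0$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Latent points.}
Let $T$ be the number of distances kept in Sec.~\ref{sec:heights}. It is binomial with parameters $\lfloor n/2\rfloor$ and $\gamma$, so
\[
\E\frac1{T+1}\le\frac1{(\lfloor n/2\rfloor+1)\gamma}\le\frac8n.
\]
Given $T\ge1$, the kept logarithms are i.i.d.\ from $\cP$, and $|F_\Q(t)-F_\cP(t)|$ has mean at most $1/(2\sqrt T)$. Both laws lie on an interval of length $L$. Hence $\E[W(\cP,\Q)\mid T]\le L/\sqrt{T+1}$, which also holds for $T=0$. By Jensen's inequality, $\E\,W(\cP,\Q)\le3L/\sqrt n$.

Let $\mathcal H$ be the LPDD of the chain~\eqref{eq:heights}, and put $s_j=\binom j2/\binom m2$ for $1\le j\le m$. A fraction $s_j-s_{j-1}\le2/m$ of the pairs have larger index $j$. Thus $F_{\mathcal H}(t)$ is the largest $s_j$ not exceeding $F_\Q(t)$, and $W(\Q,\mathcal H)\le2L/m$.

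Finally, couple $\mathcal H$ and $\hP$ by using the same pair of indices. Lemma~\ref{lem:chain} gives $\E\,W(\mathcal H,\hP)\le\frac m{m-1}\cdot\frac{22}k\le\frac{44}k$. The triangle inequality proves the first claim.

\paragraph{Gaussian mixture.}
The difference of two independent samples is $z_I-z_J+\xi$, where $I,J$ are independent uniform indices and $\xi\sim\mathcal N(0,2\sigma^2I_k)$. Put $\tau=\lambda/k$, so that $\E\|\xi\|^2=\tau^2$. We claim that for $v\ne0$,
\begin{equation}\label{eq:smooth}
\E\left|\log\frac{\|v+\xi\|}{\|v\|}\right|=O\bigl(\log(1+\tau/\|v\|)\bigr).
\end{equation}
The positive part of the logarithm has mean at most $\log(1+\tau/\|v\|)$ by Jensen's inequality. For the negative part $\log^-$, project onto $v$ to get $\|v+\xi\|/\|v\|\ge|1+\zeta|$, where $\zeta\sim\mathcal N(0,s^2)$ and $s\le\tau/\|v\|$. When $|\zeta|\le1/2$, we have $\log^-|1+\zeta|\le\min(2|\zeta|,1)$. Elsewhere the density of $\zeta$ is at most $s^{-1}e^{-1/(8s^2)}=O(\min(s,1))$, and $t\mapsto\log^-|1+t|$ is integrable. So the negative part has mean $O(\min(s,1))=O(\log(1+s))$. This proves~\eqref{eq:smooth}.

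For $I\ne J$, take $v=z_I-z_J$ and $h=\max(h_I,h_J)\ge\lambda$. Then
\[
\log(1+\tau/\|v\|)\le\log(1+1/k)+|\log(\|v\|/h)|.
\]
By~\eqref{eq:smooth} and Lemma~\ref{lem:chain}, the LPDD conditioned on $I\ne J$ is within $O(1/k)$ of $\mathcal H$ in expectation.

The event $I=J$ has probability $1/m$. The ratio $\|\xi\|^2/\tau^2$ is an average of squared standard Gaussians. It has mean $1$, and $\log^-$ is convex, so $\E|\log(\|\xi\|/\tau)|=O(1)$. The law of $\log\|\xi\|$ is therefore within $L+\log k+O(1)$ of $\mathcal H$. Combining the two cases with the bounds on $W(\cP,\Q)$ and $W(\Q,\mathcal H)$ proves the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take two points at distance $\lambda$, each of mass $(1-w)/2$, and a third point of mass $w$ at distance $\Lambda$ from both. For $0\le w\le1/2$ we have $\gamma=(1-w)(1+3w)/2\ge1/2$. The LPDD has mass $p(w)=4w/(1+3w)$ at $\log\Lambda$ and the rest at $\log\lambda$. It suffices to force each of the three terms for some $w$.

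\paragraph{Number of data items.}
Let $w_0=1/2$ and $w_1=1/2-1/(4\sqrt n)$. Since $p'\ge16/25$ on $[0,1/2]$, the two LPDDs are at distance at least $4L/(25\sqrt n)$. For one item, the $\chi^2$-divergence of the second distribution from the first is $1/(4n)$. So the Kullback--Leibler divergence for $n$ items is at most $1/4$ nats, and Pinsker's inequality bounds the total variation distance by $1/2$. The two executions can thus be coupled to give the same output with probability at least $1/2$. On that event their errors sum to at least $4L/(25\sqrt n)$. One of the expected errors is therefore at least $L/(25\sqrt n)$.

\paragraph{Number of latent points.}
Choose $w$ with $p(w)=1/m$. Let the output have diameter $D$, attained by $z$ and $z'$. Every other point is at distance at least $D/2$ from $z$ or from $z'$. So at least $m-1$ of the $\binom m2$ distances are at least $D/2$. Hence $1-F_{\hP}(t)\ge2/m$ for $t<\log D-1$, while $1-F_{\hP}(t)=0$ for $t\ge\log D$. On $[\log\lambda,\log\Lambda)$ we have $1-F_\cP=1/m$. It follows that $W(\cP,\hP)\ge(L-1)/m\ge L/(2m)$.

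\paragraph{Dimension.}
If $m<4(k+2)$, the preceding bound is already $\Omega(1/k)$. Otherwise take $w=0$ and rescale so that $\lambda=1$. The error is $\eps=\avg\bigl|\log\|z_i-z_j\|\bigr|$, and we may assume $\eps\le1/2$. By averaging and Markov's inequality, some ball of radius $2$ contains $s\ge m/2$ of the points.

On these points form the symmetric matrix $A_{ij}=1-\|z_i-z_j\|^2$. It has trace $s$ and rank at most $k+2$. For $0<t\le4$ we have $(1-t^2)^2\le113|\log t|$. Indeed, for $t\le1$ use $1-t^2\le2\ln(1/t)$, and for $1\le t\le4$ use convexity in $\log t$. Applying the Cauchy--Schwarz inequality to the eigenvalues gives
\[
s^2\le(k+2)\sum_{i,j}A_{ij}^2\le(k+2)(s+113\,\eps m^2).
\]
Since $s\ge m/2\ge2(k+2)$, we get $\eps\ge1/(904(k+2))$.

For an atomless latent distribution, apply this inequality to $4(k+2)$ independent samples and take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:embed}}

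Put $\ell=\log(1/\delta)\ge4$. We first show that most distances are roughly those of a chain. We then group the points into light cells, calibrate one height for each cell, and turn the resulting chain embedding into a bi-Lipschitz map.

\paragraph{Step 1: a radius function.}
Let $B(o,r_0)$ have the smallest radius among the balls of mass at least $\theta$. Diffuseness implies $\theta>1/m$, so $r_0>0$. Define $R(x)=\max(d(x,o),r_0)$. This function is $1$-Lipschitz, and $d(x,y)\le R(x)+R(y)$. Moreover,
\begin{equation}\label{eq:light}
\nu\bigl(B(x,\delta R(x))\bigr)<\theta\qquad\text{for all }x\in Y.
\end{equation}
Otherwise $\delta R(x)\ge r_0$ by minimality, so $R(x)=d(x,o)$, and $x,o$ violate diffuseness.

Call a pair \emph{close} if $d(x,y)\le\delta\max(R(x),R(y))$. By~\eqref{eq:light}, at most a $2\theta$ fraction of the pairs are close.

\paragraph{Step 2: cells.}
For $S\subseteq Y$, write $R_S=\min_{x\in S}R(x)$. Given a partition $\Pi$ and a function $\psi:Y\to[0,1]$, put
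\[
d_\Pi(x,y)=\begin{cases}R_{\Pi(x)}\,|\psi(x)-\psi(y)|&\text{if }\Pi(x)=\Pi(y),\\ R_{\Pi(x)}\psi(x)+R_{\Pi(y)}\psi(y)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:cells}
There are $\Pi$ and $\psi$ such that
\begin{enumerate}
\item[(i)] $\Pi(x)\subseteq B(x,\delta R(x))$ for every $x$;
\item[(ii)] $\nu(\psi<1)\le3\theta$;
\item[(iii)] $\max(d_\Pi/d)=O((\theta\delta)^{-1}\log m)$ and $\avg(d_\Pi/d)=O(1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\alpha$ uniformly in $[0,1)$ and form the shells $A_j=\{x:j+\alpha\le\log R(x)<j+1+\alpha\}$, $j\in\mathbb Z$. Split each $A_j$ by a partition of $Y$ drawn from Lemma~\ref{lem:mn} with $\Delta_j=\delta2^{j+\alpha}$. Let $\Pi$ be the result. For $x\in A_j$ we have $\delta R(x)/2<\Delta_j\le\delta R(x)$, which gives (i). In particular, no cell is all of $Y$.

Let $v_x=\nu(B(x,\delta R(x)/16))$ and $0<s\le\delta/16$. On $B(x,sR(x))$, the function $\log R$ ranges within an interval of length at most $4s$. So this ball meets two shells with probability at most $4s$. Lemma~\ref{lem:mn} and the inequality $1-e^{-t}\le t$ now give
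\begin{equation}\label{eq:pad}
\Pr\bigl(B(x,sR(x))\not\subseteq\Pi(x)\bigr)\le4s+\frac{32s}\delta\ln\frac1{v_x}\le\frac{32s}\delta\log\frac2{v_x}.
\end{equation}
Set
\[
\beta=\frac{\theta\delta}{64\log m},\qquad \psi(x)=\min\left(1,\frac{d(x,Y\setminus\Pi(x))}{\beta R_{\Pi(x)}}\right).
\]
If $B(x,\beta R(x))\subseteq\Pi(x)$, then $\psi(x)=1$. Since $v_x\ge1/m$, inequality~\eqref{eq:pad} gives $\E\,\nu(\psi<1)\le\theta$.

Consider a pair with $R(x)\ge R(y)$, and put $s=d(x,y)/R(x)$. The definitions give $d_\Pi(x,y)\le2d(x,y)/\beta$ and $d_\Pi(x,y)\le2R(x)$. Therefore
\[
d_\Pi(x,y)/d(x,y)\le2/\max(s,\beta).
\]
This proves the bound on the maximum. It also bounds the ratio by $64/\delta$ when $s>\delta/32$.

Suppose $s\le\delta/32$, so that $s+\beta\le\delta/16$. If $B(x,(s+\beta)R(x))\subseteq\Pi(x)$, then $x$ and $y$ share a cell and $\psi(x)=\psi(y)=1$, so $d_\Pi(x,y)=0$. By~\eqref{eq:pad},
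\[
\E\frac{d_\Pi(x,y)}{d(x,y)}\le\frac2{\max(s,\beta)}\cdot\frac{32(s+\beta)}\delta\log\frac2{v_x}\le\frac{128}\delta\log\frac2{v_x}.
\]
For fixed $x$, at most a $v_x$ fraction of the other points $y$ fall in this case, and $v_x\log(2/v_x)\le2$. Hence $\E\avg(d_\Pi/d)=O(1/\delta)$. By Markov's inequality, in some outcome both $\nu(\psi<1)$ and $\avg(d_\Pi/d)$ are at most three times their expectations.
\end{proof}

\paragraph{Step 3: calibration.}
Fix these $\Pi$ and $\psi$. List the cells as $S_1,\dots,S_N$ so that $\rho_j=\log R_{S_j}$ is nondecreasing. For $x\in S_j$, write $j(x)=j$ and $\rho(x)=\rho_j$. Applying (i) at a point of the cell that minimizes $R$ gives
\[
2^{\rho(x)}\le R(x)\le(1+\delta)2^{\rho(x)}.
\]
Define two functions on pairs:
\[
a(x,y)=\max(\rho(x),\rho(y)),\qquad b(x,y)=\begin{cases}a(x,y)&\text{if the pair is close},\\ \log d(x,y)&\text{otherwise.}\end{cases}
\]
Every pair satisfies
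\begin{equation}\label{eq:ab}
d\le4\cdot2^a,\qquad a-\ell\le b\le a+2.
\end{equation}
We regard a function on pairs as a random variable on a uniformly random pair.

\begin{lemma}\label{lem:calib}
There are $t_1\le\dots\le t_N$ with $\rho_j-\ell\le t_j\le\rho_j+2$ such that the laws of $b$ and of $c(x,y)=\max(t_{j(x)},t_{j(y)})$ are at Wasserstein distance at most $5\delta+4\ell\sqrt\theta$.
\end{lemma}

\begin{proof}
Let $s_j$ be the fraction of pairs contained in $S_1\cup\dots\cup S_j$, with $s_0=0$. By (i) and~\eqref{eq:light}, $s_j-s_{j-1}\le2\theta$. Set
\[
t_j=F_b^{-1}\bigl((s_{j-1}+s_j)/2\bigr)
\]
whenever $s_j>s_{j-1}$. The only other case is $j=1$ with $|S_1|=1$, where we set $t_1=\rho_1-\ell$. The function $F_a^{-1}$ equals $\rho_j$ on $(s_{j-1},s_j]$, and the pointwise bounds~\eqref{eq:ab} pass to quantiles. So the $t_j$ obey the stated bounds, and they are nondecreasing.

The value $F_c(t)$ is the total length of those intervals $(s_{j-1},s_j]$ whose midpoints are at most $F_b(t)$. It is therefore a point of the grid $\{s_j\}$ nearest to $F_b(t)$. Since $F_a(t)$ is also a grid point,
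\begin{equation}\label{eq:round}
|F_c(t)-F_b(t)|\le\min\bigl(\theta,\,|F_a(t)-F_b(t)|\bigr).
\end{equation}
The difference $|F_a(t)-F_b(t)|$ is at most the fraction of pairs with $\min(a,b)\le t<\max(a,b)$. Write this fraction as $e_1(t)+e_2(t)$, where $e_1$ counts the pairs with $|\rho(x)-\rho(y)|>\ell$ and $e_2$ counts the others.

If $\rho(x)>\rho(y)+\ell$, then $r_0\le R(y)\le2\delta2^a<R(x)$. So $R(x)=d(x,o)$ and $|d(x,y)-R(x)|\le R(y)$. This gives $d(x,y)/2^a\in[1-2\delta,1+3\delta]$, and hence $|a-b|\le5\delta$. Therefore $\int e_1\le5\delta$.

For a pair counted by $e_2(t)$, inequality~\eqref{eq:ab} gives $|t-a|\le\ell$. So both $\rho(x)$ and $\rho(y)$ are within $2\ell$ of $t$. Thus $e_2(t)\le M(t)^2$, where $M(t)=\nu(|\rho-t|\le2\ell)$ has integral $4\ell$. By~\eqref{eq:round},
\[
|F_c-F_b|\le e_1+\min(\theta,M^2)\le e_1+\sqrt\theta\,M.
\]
Integrating proves the lemma.
\end{proof}

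\paragraph{Step 4: the map and its distortion.}
Apply Lemma~\ref{lem:chain} with heights $2^{t_j}$ and weights $\nu(S_j)$. Fix an outcome $z_1,\dots,z_N\in\R^k$ whose weighted error is at most $22/k$. With $g$ and $\kappa$ from Thm.~\ref{thm:abn}, define
\[
f(x)=\bigl(\psi(x)z_{j(x)},\ \theta\delta\,g(x)\bigr),\qquad \hat d(x,y)=\|f(x)-f(y)\|.
\]
Since $\|z_j\|\le2^{t_j}\le4R_{S_j}$, the first components of $f(x)$ and $f(y)$ are within $4d_\Pi(x,y)$ of each other. Lemma~\ref{lem:cells}(iii) and Thm.~\ref{thm:abn} give
\begin{equation}\label{eq:dist}
\theta\delta\le\hat d/d\le O((\theta\delta)^{-1}\log m),\qquad \avg(\hat d/d)=O(1/\delta).
\end{equation}
This proves the claims about dimension and distortion.

\paragraph{Step 5: the LPDD.}
Let $\phi$ be $1$-Lipschitz. Write $\phi(\log\hat d)-\phi(\log d)=\phi(c)-\phi(b)+\mathcal E$, where
\[
\mathcal E=\phi(\log\hat d)-\phi(c)+\phi(b)-\phi(\log d).
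\]
Lemma~\ref{lem:calib} bounds the average of $\phi(c)-\phi(b)$, so it remains to bound $\avg|\mathcal E|$. Call a pair \emph{good} if it is not close and $\psi(x)=\psi(y)=1$. At most an $8\theta$ fraction of the pairs are not good.

A good pair has $b=\log d$, so $|\mathcal E|\le|\log(\hat d/2^c)|$. By (i), its points lie in different cells. Put $q=\|z_{j(x)}-z_{j(y)}\|/2^c$. Since $2^c\ge\delta2^a\ge\delta d/4$, we have $q\le\hat d/2^c\le q+4\theta\kappa$. Consequently,
\[
|\mathcal E|\le|\log q|+\log(1+4\theta\kappa).
\]
The good pairs thus contribute at most $44/k+O(\theta)$ to $\avg|\mathcal E|$.

For the other pairs, group the terms of $\mathcal E$ differently to get $|\mathcal E|\le|\log(\hat d/d)|+|b-c|$. Both $b$ and $c$ lie in $[a-\ell,a+2]$, so $|b-c|\le\ell+2$. Every $X\ge\delta^2$ satisfies $|\log X|\le2\ell+\delta^2X$, and $\hat d/d\ge\theta\delta\ge\delta^2$. By~\eqref{eq:dist}, these pairs contribute at most
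\[
8\theta(3\ell+2)+\delta^2\avg(\hat d/d)=O(\theta\ell+\delta).
\]
Adding the three contributions and taking the supremum over $\phi$ gives $W(\cP',\hP)\le44/k+O(\ell\sqrt\theta)$. \qed

\subsection{Proof of Corollary~\ref{cor:embed}}

Let $F_0$ be the unconditioned distribution function of $\log d(x,x')$, and put $D=\|F_{\cP'}-F_0\|_\infty$. Following Hoeffding~\cite{hoeffding}, write $F_{\cP'}$ as the average, over all orderings of $Y$, of the empirical distribution function of $\lfloor m/2\rfloor$ disjoint consecutive pairs. Lemma~\ref{lem:dkw} and convexity give $\E D=O(m^{-1/2})$. By Markov's inequality and a union bound, with probability at least $0.99$ we have $D=O(m^{-1/2})$ and all distances in $Y$ lie in $[\lambda,\Lambda]$. We work on this event. Since $\|F_0-F_\cP\|_\infty\le1-\gamma$,
\[
W(\cP,\cP')\le L(D+1-\gamma)=O(L/\sqrt m)\le\eps/2.
\]

Put $\theta=c_1(\eps/\log K)^3$ for a small absolute constant $c_1$, and put $\delta=\theta^2/(16K)$. If $C$ is large enough, then $D\le\theta^2/4$. Every interval of length $8\delta$ then has $\cP'$-mass at most $8\delta K+2D\le\theta^2$.

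Suppose two points at distance $r$ violated $(\theta,\delta)$-diffuseness. Their balls of radius $\delta r$ are disjoint, and the pairs between these balls form at least a $2\theta^2$ fraction of all pairs. Their logarithmic distances lie in an interval of length $\log\frac{1+2\delta}{1-2\delta}\le8\delta$, a contradiction. So $Y$ is $(\theta,\delta)$-diffuse.

Our choices give $\sqrt\theta\log(1/\delta)=O(\sqrt{c_1}\log(1/c_1))\,\eps$. For small $c_1$ and suitable $k=O(1/\eps)$, Thm.~\ref{thm:embed} yields $W(\cP',\hP)\le\eps/2$. The distortion is $O(K^2\theta^{-6}\log m)$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:star}}

Let $d_*$ be the path metric of the star with center $0$, leaves $1,2,3$ and unit edges. Put $\eta=5/K\le1/200$. On $\{0,1,2,3\}\times[0,\eta]$, use the metric $d((i,s),(j,t))=d_*(i,j)+|s-t|$. Under $\X$, the \emph{mode} $i$ has probabilities $\frac47,\frac17,\frac17,\frac17$, and $s$ is independent and uniform. The distance is at most $2+\eta$ and has density at most $2/\eta$. Its logarithm therefore has density at most $(2/\eta)(2+\eta)\ln2\le K$.

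If $m_0$ is large enough, the following hold with probability $0.99$, uniformly in $K$. Each mode contains at least $m/8$ points. For each leaf, the fraction of pairs joining it to the center is within $0.001$ of $8/49$. For any two leaves, the fraction of pairs joining them is within $0.001$ of $2/49$.

Let $f$ satisfy $W(\cP',\hP)\le c_0=10^{-4}$, and write $\hat d$ for distances in the image. Call a pair \emph{stretched} if it lies within one mode and has $\hat d>0.01$.

\paragraph{More than a $c_0$ fraction of the pairs are stretched.}
Suppose not. By averaging, mode $i$ has a point that forms stretched pairs with at most $8c_0m$ other points. Call its image $v_i$, and mark those other points. At most a $64c_0$ fraction of the pairs contain a marked point. Every unmarked point of mode $i$ is mapped within $0.01$ of $v_i$. There are two cases.

First suppose that $\|v_i-v_0\|\ge1.07$ for some leaf $i$. Then all unmarked pairs joining modes $0$ and $i$ have $\hat d\ge1.05$. In $Y$, only pairs joining two leaves have $d>1.01$. So on $[\log1.01,\log1.05)$, the two distribution functions differ by at least
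\[
\tfrac8{49}-\tfrac6{49}-0.004-64c_0>\tfrac1{49}.
\]

Otherwise $\|v_i-v_0\|<1.07$ for all three leaves. The Euclidean inequality
\[
\sum_{1\le i<j\le3}\|v_i-v_j\|^2\le3\sum_{i=1}^3\|v_i-v_0\|^2
\]
gives two leaves with $\|v_i-v_j\|\le1.86$. An unmarked pair with $\hat d>1.88$ must then join one of the other two pairs of leaves. In $Y$, all pairs joining two leaves have $d\ge2$. So on $[\log1.88,1)$, the distribution functions differ by at least $\frac2{49}-0.001-64c_0>\frac1{49}$.

In both cases $W(\cP',\hP)>10^{-3}$, a contradiction.

\paragraph{Some pair joining different modes has $\hat d\le2\eta$.}
Suppose not, and let $t\in[\log\eta,\log(2\eta)]$. The value $F_{\cP'}(t)$ counts all pairs within modes. Since $2\eta\le0.01$, the value $F_{\hP}(t)$ counts only pairs within modes that are not stretched. So $F_{\cP'}-F_{\hP}>c_0$ on an interval of length $1$, which contradicts $W(\cP',\hP)\le c_0$.

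Thus one pair has $\hat d/d\ge1/(100\eta)$ and another has $\hat d/d\le2\eta$. The distortion is at least $1/(200\eta^2)=K^2/5000$. \qed

\end{document}
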